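# Short Proofs of the Rate Bounds for a Compactly Supported Mixing Distribution in Poisson Mixture Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Klaassen and Mnatsakanov showed that a compactly supported Poisson mixing distribution with a Lipschitz density can be estimated with mean integrated squared error $\mathcal O((\log\log n/\log n)^2)$, also under right censoring subject to an integrability condition. They proved a minimax lower bound of the same order for a class of bounded densities. Short elementary proofs of these results are given. The lower bound is obtained by counting linear equations. An unknown censoring distribution, which need not be continuous, is handled by a binomial variance computation. In addition, a cosine series estimator extends the upper bound to the class for which the lower bound holds.

*2020 Mathematics Subject Classification.* Primary: 62G05, Secondary: 62G20, 62N01.

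*Key words and phrases.* Poisson mixture; Laplace inversion; Kaplan–Meier estimator; Minimax risk.

## 1. Introduction

Let $X,X_1,\dots,X_n$ be independent counts with common probability mass function

$$p(x)=\int_0^\infty e^{-\lambda}\frac{\lambda^x}{x!}\,dG(\lambda),\qquad x=0,1,\dots, \tag{1.1}$$

where the distribution function $G$ is unknown. For an estimator $\hat G$ of $G$ write

$$R(\hat G,G)=E\int_0^\infty\big(\hat G(z)-G(z)\big)^2\,dG(z),\qquad \ell_n=\frac{\log n}{\log\log n}.$$

Let $\mathcal G(C,D)$ be the class of all $G$ with $G(D)=1$ and a density $g\le C$. Let $\mathcal G(C,D,L)$ be the subclass for which $g$ is Lipschitz on $[0,\infty)$ with constant $L$.

Klaassen and Mnatsakanov [6] show that estimators based on Laplace inversion have risk $\mathcal O(\ell_n^{-2})$ on $\mathcal G(C,D,L)$. They treat uncensored data (their Theorem 3.1) and, under a condition from Gill [2], right censored data with a known or an unknown continuous censoring distribution (Theorems 4.1 and 4.2). They also show that the minimax risk on $\mathcal G(C,D)$, with $C\ge2$ and $D\ge1$, is at least of order $\ell_n^{-2}$ (Theorem 5.1). We prove these four theorems from scratch, under the same numbers. The argument is simpler in three places.

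* For the lower bound, [6] uses Chebyshev polynomials, a likelihood ratio estimate and a trigonometric integral. Here the two hypotheses come from $m$ linear equations in $2m$ unknowns, and their distance is computed by integrating the square of a tent function.
* For unknown censoring, [6] uses sample splitting, a regularized estimator of the censoring distribution, and an almost sure bound of Giné and Guillou [3]. We need none of these. We insert the Kaplan–Meier estimator [5] of $p$ into the inversion formula, a procedure whose analysis was left open in [6]. The continuity assumption then becomes superfluous.
* For the bias, we invert first and truncate afterwards, so that the truncation error is bounded by a geometric series. The inversion formula and the Taylor step with a gamma variable are kept from [6], and the explicit constants are unchanged.

The lower bound combines two known devices. The first is the comparison of two mixtures that coincide on $\{0,\dots,m-1\}$. It occurs in [6] and earlier in the work of Hengartner [4] and Roueff and Rydén [9, Proposition 1] on mixing densities, where the perturbations are built from orthogonal systems. The second is that a vertex of a section of a cube has many coordinates equal to $\pm1$. This is classical in the theory of widths (see [8]). Fathallah [1, proof of Lemma 2.1] applies it to Poisson mixing densities to obtain sums of bumps with vanishing moments, and then estimates a chi-square divergence. We apply it to the probabilities $p(x)$ themselves, so no divergence has to be estimated.

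The upper and lower bounds of [6] refer to different classes. Appendix B, which is not needed for the four theorems, closes this gap with a series version of the Fourier method of Zhang [10] and Loh and Zhang [7].

## 2. The Inverse Transformation

For $\alpha\ge1$, the Laplace inversion of [6] maps $p$ to the function $z\mapsto\sum_x b_\alpha(z,x)p(x)$, where

$$b_\alpha(z,x)=\sum_{k=0}^{\lfloor\alpha z\rfloor\wedge x}\binom xk\alpha^k(1-\alpha)^{x-k},\qquad z\ge0.$$

The binomial theorem gives

$$|b_\alpha(z,x)|\le(2\alpha)^x. \tag{2.1}$$

Throughout, $c=C+\frac12L(D+2)$.

**Lemma 2.1.** *Let $\alpha\ge1$ and let $K\ge2\alpha De^2$ be an integer. If $G(D)=1$, then*

$$\sum_{x>K}(2\alpha)^xp(x)\le e^{-K}. \tag{2.2}$$

*If $G\in\mathcal G(C,D,L)$, then also*

$$\Big|\sum_{x=0}^\infty b_\alpha(z,x)p(x)-G(z)\Big|\le\frac c\alpha,\qquad 0\le z\le D. \tag{2.3}$$

*Proof.* For $x>K$ we have $(2\alpha)^xp(x)\le(2\alpha D)^x/x!\le(2\alpha De/x)^x\le e^{-x}$. Summation gives (2.2).

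Put $\nu=\lfloor\alpha z\rfloor+1$ and let $T$ be the $\nu$th arrival time of a Poisson process with rate $\alpha$. Summing over $x\ge k$ for each fixed $k$, we get

$$\sum_{x=0}^\infty b_\alpha(z,x)\,e^{-\lambda}\frac{\lambda^x}{x!}=\sum_{k<\nu}e^{-\lambda}\frac{(\alpha\lambda)^k}{k!}\,e^{(1-\alpha)\lambda}=P(T\ge\lambda).$$

By (2.1) the series converges uniformly for $\lambda\in[0,D]$. Integration with respect to $G$ therefore shows that the sum in (2.3) equals $EG(T)$. Since $T$ has mean $\nu/\alpha$ and variance $\nu/\alpha^2$,

$$|ET-z|\le\frac1\alpha,\qquad E(T-z)^2\le\frac{\alpha z+2}{\alpha^2}\le\frac{D+2}\alpha.$$

Now (2.3) follows by taking expectations in $|G(T)-G(z)-g(z)(T-z)|\le\frac12L(T-z)^2$. $\square$

## 3. Uncensored Data

From now on, $\alpha=\alpha_n\ge1$ and $K=K_n$ is an integer with $K\ge2\alpha De^2$. With $\hat p_n(x)$ the relative frequency of $x$ in the sample, the estimator of [6] is

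$$\hat G_n(z)=\sum_{x=0}^{K}b_\alpha(z,x)\,\hat p_n(x). \tag{3.1}$$

The rates will be obtained for the choice

$$\alpha_n=\ell_n/\gamma,\qquad K_n=\lceil\ell_n/\kappa\rceil,\qquad \kappa>2,\quad\gamma\ge2De^2\kappa, \tag{3.2}$$

which meets the above requirements for large $n$. For large $n$ we also have $2\alpha_n\le\log n$, and hence

$$\frac1n(2\alpha_n)^{2K_n}\le n^{2/\kappa-1}(\log n)^2,\qquad e^{-K_n}\le e^{-\ell_n/\kappa}. \tag{3.3}$$

Both bounds tend to zero faster than any power of $1/\ell_n$.

**Theorem 3.1.** *Every $G\in\mathcal G(C,D,L)$ satisfies*

$$R(\hat G_n,G)\le\frac1n(2\alpha)^{2K}+\frac{2c^2}{\alpha^2}+2e^{-2K}.$$

*Under (3.2) the right-hand side is $\mathcal O(\ell_n^{-2})$.*

*Proof.* Fix $z\in[0,D]$. Then $\hat G_n(z)$ is the average of $n$ independent copies of $W=b_\alpha(z,X)\mathbf 1_{[X\le K]}$. By (2.1) and Lemma 2.1, $|EW-G(z)|\le c/\alpha+e^{-K}$. Adding variance and squared bias, we obtain

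$$E\big(\hat G_n(z)-G(z)\big)^2\le\frac{EW^2}n+\frac{2c^2}{\alpha^2}+2e^{-2K}. \tag{3.4}$$

Use $|W|\le(2\alpha)^K$ and integrate with respect to $G$. The rate follows from (3.3). $\square$

## 4. Right Censored Data

Let $Y,Y_1,\dots,Y_n$ be i.i.d. censoring variables with distribution $H$ on $[0,\infty]$, independent of the counts. The data now consist of $Z_i=X_i\wedge Y_i$ and $\Delta_i=\mathbf 1_{[X_i\le Y_i]}$. Write $S(x)=P(Y\ge x)$. As in [6], the censoring is restricted by the following condition.

**Assumption 4.1.** For some finite $M$,

$$\sum_{x=0}^\infty\frac{p(x)}{S(x)}\le M.$$

Since $G$ has a density, every $p(x)$ is positive, so the assumption forces every $S(x)$ to be positive. Uncensored data correspond to $Y=\infty$ and $M=1$.

When $H$ is known, the estimator of [6] is

$$\tilde G_n(z)=\frac1n\sum_{i=1}^n\frac{\Delta_i}{S(Z_i)}\,b_\alpha(z,Z_i)\mathbf 1_{[Z_i\le K]},$$

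where terms with $\Delta_i=0$ are read as zero.

**Theorem 4.1.** *If $G\in\mathcal G(C,D,L)$ and Assumption 4.1 holds, then*

$$R(\tilde G_n,G)\le\frac Mn(2\alpha)^{2K}+\frac{2c^2}{\alpha^2}+2e^{-2K}.$$

*Under (3.2) the right-hand side is $\mathcal O(\ell_n^{-2})$.*

*Proof.* In the derivation of (3.4), replace $W$ by $W\mathbf 1_{[X\le Y]}/S(X)$. Conditioning on $X$ shows that the mean is unchanged and that the second moment is $E\big(W^2/S(X)\big)\le M(2\alpha)^{2K}$. $\square$

When $H$ is unknown, we estimate the hazard of $X$ at $x=0,1,\dots$ by

$$\hat q(x)=\frac{\#\{i:Z_i=x,\ \Delta_i=1\}}{\#\{i:Z_i\ge x\}},$$

with $0/0=0$. The Kaplan–Meier estimator of $p$ is

$$p_n^{\rm KM}(x)=\hat q(x)\prod_{y<x}\big(1-\hat q(y)\big). \tag{4.1}$$

Let $G_n^{\rm KM}$ be the estimator (3.1) with $p_n^{\rm KM}$ in place of $\hat p_n$. By (2.1) and Lemma 2.1, for $G\in\mathcal G(C,D,L)$ and $0\le z\le D$,

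$$|G_n^{\rm KM}(z)-G(z)|\le\frac c\alpha+\varepsilon_n,\qquad\text{where}\quad\varepsilon_n=\sum_{x=0}^K(2\alpha)^x\big|p_n^{\rm KM}(x)-p(x)\big|+e^{-K}. \tag{4.2}$$

Write $\|V\|=(EV^2)^{1/2}$. In Appendix A we derive from Assumption 4.1 the inequality

$$\big\|p_n^{\rm KM}(x)-p(x)\big\|\le(x+1)\sqrt{M/n}. \tag{4.3}$$

As $\sum_{x\le K}(2\alpha)^x\le2(2\alpha)^K$, the triangle inequality yields

$$\|\varepsilon_n\|\le2(K+1)(2\alpha)^K\sqrt{M/n}+e^{-K}. \tag{4.4}$$

Under (3.2) this tends to zero faster than any power of $1/\ell_n$, by (3.3). Together, (4.2) and (4.4) prove the next result.

**Theorem 4.2.** *Let $G\in\mathcal G(C,D,L)$ and let $H$ be any censoring distribution satisfying Assumption 4.1. The estimator $G_n^{\rm KM}$, which does not use $H$, satisfies*

$$R(G_n^{\rm KM},G)\le\Big(\frac c\alpha+2(K+1)(2\alpha)^K\sqrt{M/n}+e^{-K}\Big)^2.$$

*Under (3.2) the right-hand side is $\mathcal O(\ell_n^{-2})$.*

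## 5. Lower Bound to the Minimax Risk

Let $m$ be the least integer with $m!\ge2n$. From $(m-1)!<2n\le m!$ we get $m\log m\sim\log n$, and hence $m\sim\ell_n$. We construct two mixing distributions at distance of order $1/m$ that have the same probabilities $p(0),\dots,p(m-1)$.

Divide $[0,1]$ into intervals $I_1,\dots,I_{2m}$ of equal length. The tent function $t_j(\lambda)=\frac12\operatorname{dist}(\lambda,\mathbb R\setminus I_j)$ has slopes $\pm\frac12$ on $I_j$, vanishes elsewhere, and satisfies $\int t_j^2=1/(384m^3)$. Consider the vectors $a\in[-1,1]^{2m}$ for which $u=\sum_ja_jt_j$ solves the $m$ homogeneous linear equations

$$\int_0^1e^{-\lambda}\lambda^x\,u'(\lambda)\,d\lambda=0,\qquad x=0,\dots,m-1. \tag{5.1}$$

These vectors form a compact set containing $0$. Choose one of maximal Euclidean length.

If $m+1$ of its coordinates lay in $(-1,1)$, then (5.1) would have a nonzero solution $v$ supported on those coordinates. For small $\delta>0$ both vectors $a\pm\delta v$ would belong to the set, and one of them would be longer than $a$. So at least $m$ coordinates of $a$ equal $\pm1$, and

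$$\int_0^1u^2(\lambda)\,d\lambda\ge\frac1{384m^2}. \tag{5.2}$$

Put $G_\pm(\lambda)=\lambda\pm u(\lambda)$ for $0\le\lambda\le1$. These are distribution functions on $[0,1]$ with densities between $\frac12$ and $\frac32$. By (5.1), the two corresponding laws of the sample coincide on the event $A=\{\max_iX_i<m\}$. Under either law,

$$P(X\ge m)\le E\binom Xm=\int_0^1\frac{\lambda^m}{m!}\,dG_\pm(\lambda)\le\frac1{2n},$$

so $P(A)\ge\frac12$. Every estimator $\hat G$ satisfies $(\hat G-G_+)^2+(\hat G-G_-)^2\ge2u^2$ pointwise. Restricting both risks to $A$ and using (5.2), we find

$$R(\hat G,G_+)+R(\hat G,G_-)\ge\frac12E\Big[\mathbf 1_A\int_0^1\big\{(\hat G-G_+)^2+(\hat G-G_-)^2\big\}\,d\lambda\Big]\ge P(A)\int_0^1u^2\,d\lambda\ge\frac1{768m^2}.$$

The two laws still coincide on $A$ if $Y_1,\dots,Y_n$ are added to the data, so the inequality covers censored samples as well. This proves the following theorem.

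**Theorem 5.1.** *Let $C\ge\frac32$ and $D\ge1$. For uncensored data, and for data censored by any fixed $H$,*

$$\liminf_{n\to\infty}\ \ell_n^2\ \inf_{\hat G}\ \sup_{G\in\mathcal G(C,D)}R(\hat G,G)\ge\frac1{1536}.$$

## Appendix A. The Kaplan–Meier Bound

We prove (4.3). Put $\bar F(x)=P(X\ge x)$ and $q(x)=p(x)/\bar F(x)$. Then $\bar F(x)=\prod_{y<x}(1-q(y))$, and therefore

$$p(x)=(1-q(0))\cdots(1-q(x-1))\,q(x).$$

We compare this with (4.1) by the standard telescoping of products, replacing $q$ by $\hat q$ in one factor at a time, from right to left. All factors lie in $[0,1]$, so

$$\big|p_n^{\rm KM}(x)-p(x)\big|\le\sum_{y=0}^x\bar F(y)\,|\hat q(y)-q(y)|. \tag{A.1}$$

Fix $y$. The number at risk, $N=\#\{i:Z_i\ge y\}$, is binomial with parameters $n$ and $r=\bar F(y)S(y)$. Given $N$, the numerator of $\hat q(y)$ is binomial with parameters $N$ and $p(y)S(y)/r=q(y)$. The conditional mean squared error of $\hat q(y)$ is thus at most $1/(4N)$ if $N\ge1$, and at most $1$ if $N=0$. Hence

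$$\|\hat q(y)-q(y)\|^2\le E\frac1{N+1}=\int_0^1(1-r+rt)^n\,dt\le\frac1{nr}.$$

Since $S$ is nonincreasing, Assumption 4.1 gives

$$\bar F(y)^2\,\|\hat q(y)-q(y)\|^2\le\frac{\bar F(y)}{nS(y)}\le\frac1n\sum_{k\ge y}\frac{p(k)}{S(k)}\le\frac Mn.$$

Each of the $x+1$ terms in (A.1) therefore has norm at most $\sqrt{M/n}$, which proves (4.3). $\square$

## Appendix B. Bounded Densities

Here we obtain the upper bound on the class of Theorem 5.1. For $j\ge1$ put $\omega_j=\pi j/D$. The Poisson generating function gives

$$\phi_j:=\int_0^D\cos(\omega_j\lambda)\,dG(\lambda)=\sum_{x=0}^\infty\operatorname{Re}\big[(1+i\omega_j)^x\big]\,p(x).$$

Let $\hat\phi_j=\sum_{x\le K}\operatorname{Re}[(1+i\omega_j)^x]\,p_n^{\rm KM}(x)$ if $\omega_j\le\alpha$, and $\hat\phi_j=0$ otherwise. Define

$$\check G_n(z)=\frac zD+\frac2D\sum_{j\ge1}\frac{\hat\phi_j}{\omega_j}\sin(\omega_jz),\qquad0\le z\le D.$$

**Theorem B.1.** *Choose $\alpha$ and $K$ as in (3.2). Then $R(\check G_n,G)=\mathcal O(\ell_n^{-2})$, uniformly over all pairs $(G,H)$ with $G\in\mathcal G(C,D)$ that satisfy Assumption 4.1 with a given $M$. If in addition $g$ is Lipschitz on $[0,D]$ with a given constant $L$, the risk is uniformly $\mathcal O(\ell_n^{-4})$.*

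*Proof.* For $\omega_j\le\alpha$ we have $|1+i\omega_j|\le2\alpha$. By (2.2), therefore, $|\hat\phi_j-\phi_j|\le\varepsilon_n$, with $\varepsilon_n$ as defined in (4.2). Integration by parts gives $\int_0^D(G(z)-z/D)\sin(\omega_jz)\,dz=\phi_j/\omega_j$. Parseval's identity for the sine basis then yields

$$\int_0^D(\check G_n-G)^2\,dz=\frac2D\sum_{j\ge1}\frac{(\hat\phi_j-\phi_j)^2}{\omega_j^2}\le\frac D3\,\varepsilon_n^2+\frac2D\sum_{\omega_j>\alpha}\frac{\phi_j^2}{\omega_j^2}.$$

By Bessel's inequality, $\frac2D\sum_j\phi_j^2\le\int g^2\le C$, so the last term is at most $C/\alpha^2$. In the Lipschitz case $\omega_j\phi_j=-\int_0^Dg'(z)\sin(\omega_jz)\,dz$. Then $\frac2D\sum_j\omega_j^2\phi_j^2\le L^2D$, and the last term is at most $L^2D/\alpha^4$. It remains to take expectations and use $g\le C$ and (4.4), which requires no smoothness of $g$. $\square$

For $C\ge\frac32$ and $D\ge1$, Theorems 5.1 and B.1 show that the minimax risk over $\mathcal G(C,D)$ with uncensored data has exact order $\ell_n^{-2}$. The same holds with censored data over the pairs $(G,H)$ of Theorem B.1, for any $M>1$, because both $G_+$ and $G_-$ satisfy Assumption 4.1 when $H$ is exponential with a sufficiently large mean. The second part of Theorem B.1 shows that $\mathcal G(C,D)$ cannot be replaced by $\mathcal G(C,D,L)$ in Theorem 5.1.

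## References

1. H. Fathallah, Minimax rates for Poisson mixing density estimation under polynomial exposures. Preprint, 2026, arXiv:2609.05567.
2. R. D. Gill, Large sample behaviour of the product-limit estimator on the whole line. *Ann. Statist.* **11** (1983), no. 1, 49–58.
3. E. Giné, A. Guillou, Laws of the iterated logarithm for censored data. *Ann. Probab.* **27** (1999), no. 4, 2042–2067.
4. N. W. Hengartner, Adaptive demixing in Poisson mixture models. *Ann. Statist.* **25** (1997), no. 3, 917–928.
5. E. L. Kaplan, P. Meier, Nonparametric estimation from incomplete observations. *J. Amer. Statist. Assoc.* **53** (1958), 457–481.
6. C. A. J. Klaassen, R. M. Mnatsakanov, Optimal rate estimation of the mixing distribution in Poisson mixture models via Laplace inversion. *Trans. A. Razmadze Math. Inst.* **174** (2020), no. 2, 175–188.
7. W.-L. Loh, C.-H. Zhang, Global properties of kernel estimators for mixing densities in discrete exponential family models. *Statist. Sinica* **6** (1996), 561–578.
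8. A. Pinkus, *n-Widths in Approximation Theory*. Springer-Verlag, Berlin, 1985.
9. F. Roueff, T. Rydén, Nonparametric estimation of mixing densities for discrete distributions. *Ann. Statist.* **33** (2005), no. 5, 2066–2108.
10. C.-H. Zhang, On estimating mixing densities in discrete exponential family models. *Ann. Statist.* **23** (1995), no. 3, 929–945.
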